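# Crowding Curves: Repeated Inversions and the Limits of Staggered Deployment

Claude

*Autonomous unpublished manuscript*

## Abstract

A crowding curve records a forecaster's long-run risk as a function of its adoption. Schmitt (2026) proposes reporting such curves and measuring feedback by randomized or staggered exposure. I determine the limits of this proposal when feedback is exactly linear and the market forgets its state at rate $\rho$. Every crowding curve is analytic in an explicit ellipse, and a converse holds up to scale. It follows that two forecasters can exchange rank $(1+o(1))\log(1/\varepsilon)/\operatorname{arcosh}(1/\rho)$ times with margin $\varepsilon$, and no more. The converse also gives the exact minimax exponent for extrapolating from a staggered pilot with capped exposure. Estimating the risk at full adoption to accuracy $\varepsilon$ takes $\varepsilon^{-p+o(1)}$ periods, where $p=\exp(\Theta(\sqrt{t_{\rm mix}}))$ and $t_{\rm mix}$ is the mixing time. For a randomized pilot with the same cap, $p=\Theta(t_{\rm mix})$.

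## 1 Introduction

A forecaster that moves its own target has a different risk at each level of adoption. Schmitt (2026) studies this effect over a short horizon. In his linear example, the historically best forecaster loses to a conservative one beyond a single threshold. In his linear regression model, exogenous actions give deployment-risk estimates at rate $n^{-1/2}$. He recommends that benchmarks report crowding curves, and he names randomized and staggered exposure as ways to measure feedback.

This paper asks how much of that picture holds for the risk of sustained deployment. I keep feedback linear, but allow it to pass through a latent state with geometrically fading memory.

The starting point is a construction. Any suitably bounded analytic function on a certain ellipse can be built into the crowding curve of such a market (Theorem 1). The passive outcomes of this market are fair coin flips, and its one-step feedback gap is zero.

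Two sharp limits follow. The single inversion threshold is replaced by many, whose maximal number I determine with its leading constant (Theorem 2). The root-$n$ rate is replaced by a slower power of $n$, and the two recommended designs have very different exponents (Theorems 3 and 4). A final example shows that repeated inversions need no latent state: a linear Gaussian market with $d$ assets can have order $d^2$ of them.

## 2 From one-step feedback to crowding curves

Fix a forecaster and the rule that turns its forecasts into actions. The state $S_t$ contains everything that the market and the forecaster remember.

**Definition 1 (Market with linear feedback).** A market consists of two kernels $Q_0,Q_1$ and a loss $L_{t+1}=\ell(S_t,Y_{t+1})\in[0,1]$. At adoption share $m_t\in[0,1]$,
$$(Y_{t+1},S_{t+1})\sim Q_{m_t}(\cdot\mid S_t),\qquad Q_m=(1-m)Q_0+mQ_1 .$$
Shares, outcomes and losses are observed. The state is latent.

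For example, each period's trader may privately follow the forecaster with probability $m_t$. Write $P_m$ for the induced kernel on states and $r_m(s)$ for the expected loss from state $s$. Both are affine in $m$.

**Assumption 1 (Fading memory).** For a given $\rho\in(0,1)$, all states $s,s'$ and $a\in\{0,1\}$,
$$\|P_a(s,\cdot)-P_a(s',\cdot)\|_{\rm TV}\le\rho .$$

Let $\mathcal M_\rho$ be the class of such markets. Each $P_m$ has a unique stationary law $\pi_m$. The *crowding curve* and the *feedback gap* are
$$R(m)=\pi_mr_m,\qquad \Gamma(m)=R(m)-R(0).$$
The one-step deployment risk of Schmitt (2026) is $\pi_0r_m$, which is a straight line in $m$.

Throughout,
$$t_{\rm mix}=\frac1{\log(1/\rho)},\qquad \eta=\operatorname{arcosh}(1/\rho),$$
so $\eta\sim\sqrt{2/t_{\rm mix}}$ as $\rho\to1$. Unless stated otherwise, positive constants $c,C$ depend only on $\rho$ and, where these appear, on the exposure cap $\tau$ and the target share $m$. All proofs are in Appendix A.

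## 3 Mixing determines which crowding curves occur

Put $N(z)=|z|+|1-z|$, and let
$$\Omega=\{z\in\mathbb C: N(z)<1/\rho\}.$$
This is an ellipse whose foci are zero adoption and full adoption.

**Theorem 1 (Analyticity and realization).**

(a) For every market in $\mathcal M_\rho$, the curve $R$ extends holomorphically to $\Omega$, and
$$|R(z)|\le\frac{2\rho^{-2}}{1-\rho N(z)} .$$

(b) Let $h$ be holomorphic in $\Omega$, continuous on $\overline\Omega$, real on $[0,1]$, and bounded by one in modulus. Then some market in $\mathcal M_\rho$ has
$$R(m)=\tfrac12+c_\rho\,m\,h(m),\qquad c_\rho=\frac{(1-\rho)^2}{10\sinh\eta}.$$
Its passive outcomes are independent fair signs. Given the current state, the law of its next outcome does not depend on the current share.

By (b), the domain in (a) cannot be enlarged. The markets in (b) have zero algorithmic elasticity in Schmitt's sense, so his small-feedback bound has no analogue for long-run risk in terms of that quantity.

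In the construction, the market records who has followed the forecaster since its last reset and releases one biased outcome at the next reset. The bias is chosen so that the stationary mean is Cauchy's integral for $h$.

## 4 Rankings can invert many times

Two forecasters with curves $R,R'$ *invert $K$ times with margin $\varepsilon$* if there are $K+1$ increasing shares at which $R-R'$ alternates in sign and has modulus at least $\varepsilon$. Let $\varepsilon_K$ be the supremum of these margins when both forecasters induce markets in $\mathcal M_\rho$.

**Theorem 2 (Number of inversions).** For every $K\ge1$,
$$c\,e^{-K\eta}\le\varepsilon_K\le C\,K e^{-K\eta}.$$
Hence, as $\varepsilon\to0$, the largest possible number of inversions with margin $\varepsilon$ is
$$\frac{\log(1/\varepsilon)}{\operatorname{arcosh}(1/\rho)}+O(\log\log(1/\varepsilon)).$$
The lower bound is attained by a constant forecaster against the zero forecaster.

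For slowly mixing markets, the leading term is about $\sqrt{t_{\rm mix}/2}\,\log(1/\varepsilon)$. Since the forecasters in the example are constants, restricting model complexity does not prevent these inversions.

## 5 Staggered deployment extrapolates slowly

A *pilot* starts from $S_0\sim\pi_0$ and runs for $n$ periods under an exposure cap $\tau\in(0,1)$. The evaluator chooses each $m_t\in[0,\tau]$ using past observations and private randomness. The pilot has *turnover at most $V$* if, on every path,
$$\sum_{t=0}^{n-1}|m_t-m_{t-1}|\le V,\qquad m_t:=0\ \text{ for }t<0 .$$
A *staggered* pilot never lowers exposure, so its turnover is less than one. Define
$$\mathcal E_n(m;V)=\inf\ \sup_{\mathcal M_\rho}\ \mathbb E\,|\widehat R-R(m)|,$$
where the infimum is over estimators and pilots with turnover at most $V$.

Let $\omega$ be the harmonic measure of the pilot range in the ellipse. That is, $\omega$ is continuous on $\overline\Omega$, harmonic in $\Omega\setminus[0,\tau]$, equal to one on $[0,\tau]$, and zero on $\partial\Omega$.

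**Theorem 3 (Minimax exponent of staggered deployment).** For $0<\tau<m\le1$ and $n\ge2$,
$$c\,n^{-\omega(m)/2}\le\mathcal E_n(m;1)\le C\,n^{-\omega(m)/2}\log n .$$
A deterministic staggered pilot attains the upper bound. The lower bound covers adaptive pilots, and it holds even with unlimited passive history.

We have $0<\omega(m)<1$ for every $m\in(\tau,1]$. A staggered pilot therefore identifies the whole curve, but root-$n$ estimation fails at every share above the cap.

The lower bound needs more than two crowding curves that are close on $[0,\tau]$. The evaluator also sees autocorrelations and transients, and can react to them. Lemma 2 shows that, in the markets of Theorem 1(b), the information in the entire record is controlled by the mean response.

## 6 A positive result: reversing exposure

An evaluator who may lower exposure as well as raise it can do much better. Put
$$\Lambda=\frac{2-\tau}{\tau},\qquad \theta=\frac{\log(1/\rho)}{\log(\Lambda/\rho)},\qquad \omega_1=\omega(1).$$

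**Theorem 4 (The value of turnover).** For $n\ge2$ and $1\le V\le n$,
$$\frac{c}{\log(2V)}\,V^{-\theta/2}\Big(\frac nV\Big)^{-\omega_1/2}\le\mathcal E_n(1;V)\le C\min\{V^{-\theta/2},\,n^{-\omega_1/2}\}\log n .$$
In particular, unrestricted pilots ($V=n$) have minimax error $n^{-\theta/2+o(1)}$. Independent randomization between the shares $0$ and $\tau$ attains it.

For $V=n^\gamma$, the two bounds have exponents $\tfrac12(\gamma\theta+(1-\gamma)\omega_1)$ and $\tfrac12\max\{\gamma\theta,\omega_1\}$. These differ by at most a factor of two, and they agree at $\gamma=0$ and $\gamma=1$. The next result compares the two endpoints.

**Proposition 1 (Separation).** Let $\varphi=\arccos(2\tau-1)$. For all $\rho,\tau\in(0,1)$,
$$\omega_1<\theta\qquad\text{and}\qquad\omega_1\le\frac8\pi\,e^{-\pi\varphi/(2\eta)} .$$
For fixed $\tau$ and $\rho\to1$, the second bound is sharp up to a constant factor.

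Thus accuracy $\varepsilon$ at full adoption requires $\varepsilon^{-p+o(1)}$ periods, with $p$ as follows.

| Pilot | Exact power $p$ | Dependence on mixing time |
|---|---|---|
| Randomized | $2/\theta$ | $2+2t_{\rm mix}\log\Lambda$ |
| Staggered | $2/\omega_1$ | $\exp\big((1+o(1))\,\pi\varphi\sqrt{t_{\rm mix}/8}\,\big)$ as $t_{\rm mix}\to\infty$ |

## 7 A linear Gaussian example

Repeated inversions also occur in a fully observed market, outside the bounded-loss class above. Let
$$Y_{t+1}=\Theta Y_t+BA_t+\xi_{t+1},\qquad \xi_t\ \text{i.i.d. }\mathcal N(0,I_d).$$
As in Schmitt's Theorem 2 with $c'=0$, compare the passive-best forecaster $f_1(Y_t)=\Theta Y_t$ with $f_0=0$. A forecaster $f$ acts through $A_t=mf(Y_t)$ and is scored by stationary squared error. Call the market *stable* if $(I+mB)\Theta$ has spectral radius below one for all $m\in[0,1]$.

**Proposition 2 (Quadratically many inversions).** In a stable market, $f_1$ and $f_0$ invert at most $d(d+1)$ times. For every $k\ge1$ and $d\ge4k+2$, some stable market has at least $2k^2-1$ inversions. At the shares that witness them, the ratio of the larger risk to the smaller can be made arbitrarily large.

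The one-step risks in this model are quadratic in $m$, so they invert at most twice in any dimension. The additional inversions come from resonance. Adoption moves $k$ frequencies past $k$ others, and each of the $k^2$ meetings produces a peak in risk.

## 8 Implications for evaluation

A reported crowding curve should come with an assumption about market memory, because memory controls both its oscillation and its extrapolation. A single crossing should not be read as a capacity threshold without further structure. A pilot should also report its turnover. In a slowly mixing market, lengthening a monotone rollout reduces the worst-case error very little, whereas repeated reversals improve the exponent.

## 9 Related work

**Markov perturbations and Bernoulli factories.** The expansion behind Theorem 1(a) is classical (Schweitzer, 1968). Farias et al. (2022) use a related expansion for experiments that mix two kernels. Nacu and Peres (2005) show that simulating an $h(p)$-coin from $p$-coins with exponential tails corresponds to real analyticity of $h$. That is the closest precedent for Theorem 1, and part (a) follows the same reasoning. Their theorem does not match a given tail rate with a given domain. The exact match in part (b) is what yields the constant in Theorem 2 and the exponent in Theorem 3.

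**Staggered rollouts and extrapolation.** Xiong et al. (2024) optimize rollouts in linear panel models. Cortez, Eichhorn and Yu (2022) extrapolate from a capped rollout when the response is a low-degree polynomial, and ask about other function classes. Here the class is derived from mixing. Polynomial extrapolation of analytic functions at fractional-power rates is well understood (Demanet and Townsend, 2019). Harmonic measure also governs the minimax rates for treatment effects in *Extrapolation beyond overlap* (arXiv:2612.45279). The upper bound in Theorem 3 applies this approach. The new part is the matching lower bound for adaptive experiments on a dynamical system.

**Off-policy evaluation.** Hu and Wager (2023) find the minimax rate for partially observed systems under total-variation contraction and policy overlap. In a capped pilot the target share is never played, so overlap fails. The randomized estimator in Theorem 4 is their partial-history weighting with signed weights. Regenerating hard instances also appear in their work.

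## 10 Limitations and scope

The results are worst-case statements about one market with a known bound on memory. The lower bounds use the fact that the state and the individual adoption decisions are hidden. If those decisions were logged, a constant share would already be a randomized experiment. Rollouts across many independent markets are not covered. Nothing here contradicts a root-$n$ rate in a correctly specified finite-dimensional model.

Several gaps remain: a factor $K$ in the margin of Theorem 2, the logarithms in Theorems 3 and 4, the exact exponent at intermediate turnover, and the constant multiplying $d^2$ in Proposition 2.

## 11 Conclusion

Under linear feedback with fading memory, crowding curves can take essentially any analytic shape on an ellipse fixed by the mixing rate. This ellipse determines how often rankings invert and how fast a staggered pilot learns. Randomized and staggered exposure both identify long-run deployment risk, but the ratio of their error exponents grows superpolynomially in the mixing time.

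## Appendix A: Proofs

Write $\operatorname{osc}F=\sup F-\inf F$. Assumption 1 gives $\operatorname{osc}(P_mF)\le\rho\operatorname{osc}F$ for all $m\in[0,1]$. If $\nu$ is a difference of two probability measures, then $|\nu F|\le\operatorname{osc}F$. The Chebyshev polynomials are denoted by $T_j$.

### A.1 Proof of Theorem 1

**Part (a).** Put $\nu=\pi_0P_1-\pi_0$, so that $\pi_0P_m-\pi_0=m\nu$. Since $\pi_0P_m^j\to\pi_m$, telescoping gives
$$R(m)=\pi_0r_m+m\sum_{j\ge0}\nu P_m^jr_m .$$
Replace $m$ by $z\in\mathbb C$ and expand each affine factor. Every term $\nu P_{a_1}\cdots P_{a_j}r_a$ has modulus at most $\rho^j$. The moduli of the coefficients sum to $N(z)^{j+1}$. The series therefore converges locally uniformly in $\Omega$, and
$$|R(z)|\le N(z)+\frac{N(z)^2}{1-\rho N(z)}\le\frac{2\rho^{-2}}{1-\rho N(z)} .$$

**Renewal markets.** Let $g$ map finite binary words to $[-1,1]$. Set $\tilde g(1w)=g(w)$, and set $\tilde g=0$ on the empty word $\varnothing$ and on words beginning with $0$. The *renewal market* of $g$ has words as its states. From state $s$ at share $m$:

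- with probability $\rho$, it appends a Bernoulli($m$) letter and emits an independent fair sign;
- with probability $1-\rho$, it emits a sign with mean $\tilde g(s)/5$ and moves to $\varnothing$.

With $b=(1-\rho)\tilde g/5$, the kernel is
$$Q_m(y,s'\mid s)=\tfrac12\big[P_m(s,s')+y\,b(s)\mathbf 1\{s'=\varnothing\}\big],\qquad y=\pm1. \tag{1}$$
It is affine in $m$, and the resets give Assumption 1. The next outcome has mean $b(s)$ whatever the share. In the passive regime all letters are zero, so the outcomes are independent fair signs, independent of the states.

Take the forecaster $f\equiv-1$ and the loss $|f-Y|/2=(1+Y)/2$. Under $\pi_m$, the word has length $j$ with probability $(1-\rho)\rho^j$, and its letters are independent Bernoulli($m$). Let $G_j$ be the multi-affine extension of $g$ from $\{0,1\}^j$. The stationary mean outcome is
$$\bar\beta(m)=\frac{\rho(1-\rho)^2}{5}\,m\sum_{j\ge0}\rho^jG_j(m,\dots,m), \tag{2}$$
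and $R=(1+\bar\beta)/2$.

**Part (b).** Parametrize $\partial\Omega$ counterclockwise by $z=\cos^2(\zeta/2)$, where $\zeta=\phi-i\eta$ and $\phi\in[-\pi,\pi]$. Then $1-z=\sin^2(\zeta/2)$ and $N(z)=\cosh\eta=1/\rho$. Define the unimodular numbers
$$u=\frac{\cos(\bar\zeta/2)}{\cos(\zeta/2)},\qquad v=\frac{\sin(\bar\zeta/2)}{\sin(\zeta/2)} .$$
They satisfy
$$zu+(1-z)v=N(z)=\frac1\rho,\qquad u-v=\frac{-i\sinh\eta}{\sin(\zeta/2)\cos(\zeta/2)} .$$
Also $dz/d\phi=-\sin(\zeta/2)\cos(\zeta/2)$. Hence
$$1-\rho\big(mu+(1-m)v\big)=\rho(u-v)(z-m),\qquad (u-v)\frac{dz}{d\phi}=i\sinh\eta. \tag{3}$$

For a word $w$ with $n_1$ ones and $n_0$ zeros, put
$$g_h(w)=\frac1{2\pi}\int_{-\pi}^{\pi}h(z)\,u^{n_1}v^{n_0}\,d\phi .$$
Then $|g_h|\le1$. The substitution $\phi\mapsto-\phi$ conjugates the integrand, so $g_h$ is real. For $m\in[0,1]$ we have $|mu+(1-m)v|\le1$, so the geometric series can be summed under the integral. By (3) and Cauchy's formula,
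$$\sum_{j\ge0}\rho^jG_j(m,\dots,m)=\frac1{2\pi}\int_{-\pi}^\pi\frac{h(z)\,d\phi}{\rho(u-v)(z-m)}=\frac1{\rho\sinh\eta}\cdot\frac1{2\pi i}\oint_{\partial\Omega}\frac{h(z)\,dz}{z-m}=\frac{h(m)}{\rho\sinh\eta}. \tag{4}$$
Substituting into (2) gives $\bar\beta(m)=2c_\rho mh(m)$. ∎

### A.2 A conformal coordinate

Let $0<\tau\le1$. The upper half of $\Omega$ is a Jordan domain. Mark four of its boundary points: the left vertex, $0$, $\tau$, and the right vertex. For some $\lambda>0$, a conformal map $\psi$ takes this domain onto the rectangle $(-\pi,0)\times(0,\lambda)$ and extends to a homeomorphism of the closures. It sends the marked points to $-\pi+i\lambda$, $-\pi$, $0$ and $i\lambda$, respectively.

The function $x=\cos\psi$ is real on the real boundary segment. By Schwarz reflection, it extends to a conformal map from $\Omega$ onto the Bernstein ellipse
$$\mathcal B_\lambda=\{\cos\zeta:|\operatorname{Im}\zeta|<\lambda\}.$$
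This map is continuous on $\overline\Omega$ and takes $[0,\tau]$ increasingly onto $[-1,1]$. The function $\cos\zeta\mapsto|\operatorname{Im}\zeta|$ is harmonic off $[-1,1]$, so $\omega=1-\operatorname{Im}\psi/\lambda$ on the closed upper half of $\Omega$. In particular,
$$x(m)=\cosh\big((1-\omega(m))\lambda\big)\qquad\text{for }\tau\le m\le1. \tag{5}$$
When $\tau=1$, we have $x(z)=2z-1$ and $\lambda=\eta$.

**Lemma 1.** Every crowding curve has an expansion $R(z)=\sum_{j\ge0}a_jT_j(x(z))$ in $\Omega$, with $|a_j|\le C(j+1)e^{-j\lambda}$.

*Proof.* The function $N$ is convex, hence subharmonic. It equals $1$ on $[0,\tau]$ and $1/\rho$ on $\partial\Omega$. The maximum principle gives $1-\rho N\ge(1-\rho)\omega$. By Theorem 1(a), $|R|\le C/\omega$.

Bernstein's estimate states that a function holomorphic and bounded by $M$ in $\mathcal B_{\lambda'}$ has Chebyshev coefficients $|a_j|\le2Me^{-j\lambda'}$ (Trefethen, 2013, Theorem 8.1). For $j\ge1$, apply it to $R\circ x^{-1}$ with $\lambda'=\lambda j/(j+1)$. On that ellipse $\omega\ge1/(j+1)$, which gives the stated bound. Also $|a_0|\le1$. The series then converges locally uniformly in $\Omega$. It equals $R$ on $[0,\tau]$, and therefore throughout $\Omega$. ∎

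### A.3 Proof of Theorem 2

**Upper bound.** Apply Lemma 1 with $\tau=1$ and truncate the series. This approximates $R-R'$ on $[0,1]$ within $CKe^{-K\eta}$ by a polynomial of degree less than $K$. If the margin exceeded this error, the polynomial would alternate strictly in sign at $K+1$ points, which is impossible.

**Lower bound.** Put $x_0=\cos\frac{\pi}{2K+2}$ and
$$q(z)=T_{K+1}\big((1+x_0)z-x_0\big).$$
Then $q(0)=0$, and $q$ alternates between $1$ and $-1$ at $K+1$ points of $(0,1]$. The argument of $T_{K+1}$ is a convex combination of $2z-1$ and $1$. It therefore lies in $\overline{\mathcal B_\eta}$ for $z\in\overline\Omega$, so $|q|\le\cosh((K+1)\eta)$ there.

On $\partial\Omega$ we have $|z|\ge(1-\rho)/(2\rho)$. By the maximum principle, the polynomial
$$h(z)=\frac{1-\rho}{2\rho\cosh((K+1)\eta)}\cdot\frac{q(z)}z$$
satisfies the hypotheses of Theorem 1(b). The resulting curve alternates about $1/2$ with margin at least $ce^{-K\eta}$. The zero forecaster takes no action and has loss $|Y|/2=1/2$ in every period. ∎

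### A.4 The information in a renewal market

For a sequence of shares, define the mean response
$$\beta_t=\pi_0P_{m_0}\cdots P_{m_{t-1}}b .$$

**Lemma 2.** Fix any adaptive pilot. Let $\mathbb P_g$ be the law of its record in the renewal market of $g$, and let $\mathbb P_0$ be the law for $g=0$. Then
$$\mathrm{KL}(\mathbb P_g\,\|\,\mathbb P_0)\le4\sup\sum_{t=0}^{n-1}\beta_t^2,$$
where the supremum is over the share sequences that the pilot can produce.

*Proof.* Condition on the evaluator's private randomness. Let $\mu_t$ be the law of $S_t$ given $Y_1,\dots,Y_t$ under $\mathbb P_g$. Then $e_t=\mu_tb$ is the conditional mean of $Y_{t+1}$. Since $m_t$ is determined by the observed past, Bayes' rule and (1) give
$$\mu_{t+1}=\mu_tP_{m_t}+q_t\big(\delta_\varnothing-\mu_tP_{m_t}\big),\qquad q_t=\frac{Y_{t+1}e_t}{1+Y_{t+1}e_t}.$$
Iterating from $\mu_0=\pi_0$ along the realized shares,
$$e_t=\beta_t+\sum_{s<t}q_s\big(\delta_\varnothing-\mu_sP_{m_s}\big)P_{m_{s+1}}\cdots P_{m_{t-1}}b .$$
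We have $|e_s|\le1/5$, so $|q_s|\le\frac54|e_s|$. Also $\operatorname{osc}b\le\frac25(1-\rho)$. Thus, on every path,
$$|e_t|\le|\beta_t|+\frac{1-\rho}2\sum_{s<t}\rho^{t-1-s}|e_s| .$$
The convolution kernel has total mass $1/2$. Young's inequality gives $\|e\|_2\le\|\beta\|_2+\frac12\|e\|_2$, so $\sum_te_t^2\le4\sum_t\beta_t^2$.

Under $\mathbb P_0$, each outcome is conditionally fair. The KL divergence of a sign with mean $e$ from a fair sign is at most their $\chi^2$ divergence, which is $e^2$. The chain rule completes the proof. ∎

### A.5 Lower bounds in Theorems 3 and 4

**The alternative market.** Fix $1\le V\le n$, and put
$$k=\Big\lceil\frac{\log V}{2\log(\Lambda/\rho)}\Big\rceil,\qquad J=\Big\lceil\frac{\log(n/V)}{2\lambda}\Big\rceil,\qquad \delta_1=(\rho/\Lambda)^k,\qquad\delta_2=e^{-J\lambda}.$$
Then $\delta_1\asymp V^{-1/2}$ and $\delta_2\asymp(V/n)^{1/2}$.

The function $h=T_J(x)/\cosh(J\lambda)$ satisfies the hypotheses of Theorem 1(b). Using (5),
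$$|h|\le2\delta_2\ \text{ on }[0,\tau],\qquad h(m)\ge\tfrac12\delta_2^{\omega(m)}\ \text{ for }\tau<m\le1. \tag{6}$$

Let $\chi(a)=(2a-\tau)/(2-\tau)$. Then $\chi(1)=1$, and $|\chi|\le1/\Lambda$ on $[0,\tau]$. Set $g=0$ on words shorter than $k$, and otherwise
$$g(w_1\cdots w_kw')=\chi(w_1)\cdots\chi(w_k)\,g_h(w').$$
We have $|g|\le1$. By (2) and (4),
$$\bar\beta(m)=2c_\rho\,m\,(\rho\chi(m))^kh(m). \tag{7}$$
In particular, $|\bar\beta|\le C\delta_1\delta_2$ on $[0,\tau]$.

**Transients.** Let $b_j$ be the multi-affine extension of $b$ on words of length $j$. For any sequence of shares,
$$\beta_t=\sum_{j>k}(1-\rho)\rho^j\,b_j(m_{t-j},\dots,m_{t-1}).$$
Replacing every argument by $m_{t-1}$ gives $\bar\beta(m_{t-1})$. Put $D_t=\beta_t-\bar\beta(m_{t-1})$.

On $[0,\tau]^j$ we have $|b_j|\le\Lambda^{-k}$, so $|D_t|\le2\delta_1$. Since $b_j$ is affine in each coordinate, it is $(2\Lambda^{-k}/\tau)$-Lipschitz in each coordinate on this cube. The turnover bound gives $\sum_{t<n}|m_{t-i}-m_{t-1}|\le(i-1)V$ for every $i\ge1$. Therefore
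$$\sum_{t<n}|D_t|\le C\Lambda^{-k}V\sum_{j>k}j^2\rho^j\le C(k+1)^2\delta_1V .$$
It follows that
$$\sum_{t<n}\beta_t^2\le2\sum_{t<n}\bar\beta(m_{t-1})^2+2\sum_{t<n}D_t^2\le C\delta_1^2\big(n\delta_2^2+(k+1)^2V\big)\le C(k+1)^2 .$$

**Testing.** Multiply $g$ by $c_0/(k+1)$, where $c_0>0$ is a small constant. This multiplies $\beta_t$ and $\bar\beta$ by the same factor. By Lemma 2, we can choose $c_0$ so that $\mathrm{KL}(\mathbb P_g\|\mathbb P_0)\le1/2$ for every pilot with turnover at most $V$. Pinsker's inequality bounds the total variation distance by $1/2$.

If the two risks at share $m$ differ by $\Delta$, every estimator then has expected error at least $\Delta/4$ in one of the two markets. By (6) and (7),
$$\Delta\ge\frac{c}{k+1}\,(\rho\chi(m))^k\,\delta_2^{\omega(m)} .$$
For $V=1$ we have $k=0$, which gives the lower bound in Theorem 3. For $m=1$ we have $(\rho\chi(1))^k=\delta_1^\theta$ and $k+1\le C\log(2V)$, which gives the lower bound in Theorem 4.

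In both markets, any passive history consists of independent fair signs that are independent of $S_0$. It can be treated as part of the evaluator's private randomness. ∎

### A.6 Upper bounds in Theorems 3 and 4

Bounded values of $n$ or $V$ are covered by enlarging $C$.

**Staggered pilot.** Write $\omega=\omega(m)$ and $J=\lceil\log n/(2\lambda)\rceil$. Let $x_1,\dots,x_J$ be the zeros of $T_J$. Visit the shares $x^{-1}(x_i)$ in increasing order, for $\lfloor n/J\rfloor$ periods each, and then hold the last share. Let $y_i$ be the average loss in block $i$.

Within a block at share $a$, contraction gives
$$\big|\mathbb E\,(L_t-R(a))(L_{t+s}-R(a))\big|\le\rho^{s-1}\qquad(s\ge1),$$
whatever the initial state. Thus $y_i$ estimates $R(x^{-1}(x_i))$ with root mean squared error at most $C\sqrt{J/n}$.

Let $\widehat R$ be the value at $x(m)$ of the polynomial of degree less than $J$ through the points $(x_i,y_i)$. By discrete orthogonality, $\widehat R=\sum_il_iy_i$, where
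$$l_i=\frac1J\Big(1+2\sum_{j=1}^{J-1}T_j(x_i)T_j(x(m))\Big).$$
Equation (5) gives $\sum_i|l_i|\le Ce^{J(1-\omega)\lambda}$.

Interpolation is exact for $T_j$ when $j<J$. By Lemma 1, the error with noiseless data is at most
$$\sum_{j\ge J}|a_j|\Big(e^{j(1-\omega)\lambda}+\sum_i|l_i|\Big)\le CJe^{-J\omega\lambda}.$$
Sampling error adds at most $Ce^{J(1-\omega)\lambda}\sqrt{J/n}$ in expectation. Since $e^{J\lambda}\asymp\sqrt n$, the total is at most $Cn^{-\omega/2}\log n$. This completes Theorem 3 and gives one of the two upper bounds in Theorem 4.

**Randomized pilot.** During the first $\lfloor V\rfloor$ periods, independently choose $m_t=\tau$ with probability $1/(2-\tau)$ and $m_t=0$ otherwise. Then hold the share fixed. The turnover is at most $V$.

Put $W_t=\Lambda$ if $m_t=\tau$ and $W_t=-\Lambda$ otherwise. Then
$$\mathbb E[W_tQ_{m_t}]=\frac{Q_\tau-(1-\tau)Q_0}{\tau}=Q_1 .$$
Split the randomized periods into $\lfloor V/k\rfloor$ blocks of length $k$, with $k$ as in A.5. In each block, multiply the last loss by the product of the $k$ weights.

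This statistic has modulus at most $\Lambda^k$. Given the past and the block's initial state $s$, its mean is $(P_1^{k-1}r_1)(s)$, which is within $\rho^{k-1}$ of $R(1)$. By orthogonality of martingale differences, the average over blocks has expected error at most
$$\rho^{k-1}+\frac{\Lambda^k}{\sqrt{\lfloor V/k\rfloor}}\le CV^{-\theta/2}\sqrt{\log(2V)} .$$
Using the better of the two pilots completes Theorem 4. ∎

### A.7 Proof of Proposition 1

**Strict inequality.** The function
$$U(z)=\frac{\log(|2z-\tau|/\tau)}{\log(\Lambda/\rho)}$$
is harmonic in $\Omega\setminus[0,\tau]$ and nonpositive on $[0,\tau]$. On $\partial\Omega$ it is at most one, because
$$|2z-\tau|=|(2-\tau)z-\tau(1-z)|\le(2-\tau)/\rho .$$
Hence $U\le1-\omega$. Since $U\to-\infty$ at $\tau/2$, the strong maximum principle makes the inequality strict in $\Omega\setminus[0,\tau]$. As $U(1)=1-\theta$, we get $\omega_1<\theta$.

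**Size of $\omega_1$.** Put $F(\zeta)=\omega(\cos^2(\zeta/2))$ on the strip $|\operatorname{Im}\zeta|\le\eta$, so that $F(0)=\omega_1$. This function vanishes on the edges of the strip. It equals one on the slits $[\varphi,2\pi-\varphi]+2\pi\mathbb Z$ and is harmonic elsewhere in the open strip.

Consider the rectangle $|\operatorname{Re}\zeta|<\varphi$, $|\operatorname{Im}\zeta|<\eta$. For $0<a\le1$, let $H_a$ be the harmonic measure at $0$ of the parts $|\operatorname{Im}\zeta|\le a\eta$ of its two vertical sides. Separation of variables gives
$$H_a=\sum_{j\ \rm odd}\frac{4\sin(j\pi a/2)}{j\pi\cosh(j\pi\varphi/(2\eta))}.$$
Since $F\le1$, we have $\omega_1\le H_1$. The series for $H_1$ alternates with decreasing terms, so $H_1\le(8/\pi)e^{-\pi\varphi/(2\eta)}$.

For the reverse bound, suppose $\eta\le\min\{\varphi,\pi-\varphi\}$. In the square of half-side $\eta$ centered at $\varphi$, the function $F$ dominates the harmonic measure of the slit $[\varphi,\varphi+\eta]$. After translation and rescaling, this configuration has no parameters. Hence $F\ge c_1$ on $\{\varphi+iy:|y|\le\eta/2\}$ for an absolute constant $c_1>0$. By symmetry, the same holds at $-\varphi$. Therefore
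$$\omega_1\ge c_1H_{1/2}\sim c_1\frac{4\sqrt2}{\pi}\,e^{-\pi\varphi/(2\eta)}\qquad\text{as }\eta\to0. \qquad∎$$

### A.8 Proof of Proposition 2

**Upper bound.** Put $M_m=(I+mB)\Theta$. The stationary covariance solves $\Sigma_m-M_m\Sigma_mM_m^\top=I$. This is a linear system in $D=d(d+1)/2$ unknowns whose coefficients are quadratic in $m$. By stability, its determinant has no zero on $[0,1]$.

The risk of $f_1$ is $d+m^2\operatorname{tr}(B\Theta\Sigma_m\Theta^\top B^\top)$, and the risk of $f_0$ is constant. By Cramer's rule, their difference times the determinant is a polynomial of degree at most $2D$. It has at most $d(d+1)$ sign changes.

**Construction.** Here implicit constants depend only on $k$. Let $s>0$ be small and $\delta=s^{3/2}$. For $0\le p<k$ and $1\le q\le k$, put
$$\alpha_p(m)=(1-\delta)e^{-iskp}\big(1-m+me^{isk^2}\big),\qquad\gamma_q=(1-\delta)e^{isq}.$$
Use $2k+1$ complex coordinates $X_p,W_q,Z$, and let any remaining real coordinates be pure noise. Define $M_m$ by
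$$X_p'=\alpha_p(m)X_p,\qquad W_q'=\gamma_qW_q+\sum_pX_p,\qquad Z'=ms^{1/4}\sum_qW_q .$$
This map is affine in $m$ and triangular, with spectral radius at most $1-\delta$. Set $\Theta=M_0$. Its kernel consists of the $Z$ and pure-noise coordinates, and $M_1-M_0$ vanishes on these. Hence $M_1-M_0=B\Theta$ for some real matrix $B$.

In stationarity, each $X_p$ has variance of order $s^{-3/2}$. Each $W_q$ is a sum of independent terms. One is driven by its own noise and has variance of order $s^{-3/2}$. The others, one for each $p$, are second-order autoregressions with roots $\alpha_p$ and $\gamma_q$. Their variances are
$$\frac{2(1-|\alpha_p\gamma_q|^2)}{(1-|\alpha_p|^2)(1-|\gamma_q|^2)\,|1-\alpha_p\bar\gamma_q|^2}\asymp\frac1{\delta\,|1-\alpha_p\bar\gamma_q|^2}.$$
Moreover,
$$\alpha_p(m)\bar\gamma_q=(1-\delta)^2e^{is(k^2m-kp-q)}+O(s^2).$$
The variance of the $(p,q)$ term therefore has order $s^{-9/2}$ if $k^2m=kp+q$. It has order $s^{-7/2}$ if $|k^2m-kp-q|\ge1/2$.

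Taking $m=0$ shows that the risk of $f_0$ has order $s^{-7/2}$. The risk of $f_1$ is
$$d+\mathbb E\|(M_m-M_0)Y_t\|^2=d+O(s^{1/2})+m^2s^{1/2}\,\mathbb E\Big|\sum_qW_q\Big|^2 .$$

The numbers $kp+q$ take each value $j\in\{1,\dots,k^2\}$ exactly once. At $m=j/k^2$, exactly one term is resonant, and the triangle inequality in $L^2$ shows that the risk of $f_1$ has order $s^{-4}$. At $m=(j-\frac12)/k^2$, no term is resonant, and the risk is $O(s^{-3})$.

Along these $2k^2$ shares, the ratio of the risk of $f_1$ to that of $f_0$ is alternately $O(s^{1/2})$ and of order $s^{-1/2}$. Taking $s$ small proves the claim. ∎
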